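\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[british]{babel}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\lead}{\operatorname{top}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remarks}[theorem]{Remarks}

\begin{document}
\title{An Uncertainty Principle for Gaps and the Threshold for Strong Multi-Window STFT Phase Retrieval with Short Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A family of windows in $\C^d$ does strong phase retrieval if every signal is determined, up to phase, by its spectrogram with respect to at least one of the windows. For a window $g$ with ambiguity support $\{-m,\dots,m\}\times\Z_d$, Bartusel proved that the pair $(g,\hat g)$ has this property if $m>\frac{d-1}{3}$, and conjectured that the bound can be lowered for composite $d$. We show that the exact condition is $m>\frac d4$ in every dimension. More generally, we consider $N$ windows whose ambiguity supports are strips in $N$ different directions. Strong phase retrieval is impossible if the cardinalities of the strips add up to less than $d^2$, and it holds if they add up to more than $d^2+Cd$, where $C$ is explicit and depends only on the directions. For an explicit family of chirped windows, the threshold is therefore $m\sim\frac{d}{2N}$ whenever $N=o(d^{1/3})$. The main tool is a new uncertainty principle in any dimension $d$: gaps in the supports of a nonzero vector with respect to several chirp bases have total length at most $d$ plus the area of an associated lattice polygon.
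\end{abstract}

\section{Introduction}

A window $g\in\C^d$ assigns to each signal $f\in\C^d$ the short-time Fourier transform (STFT)
\begin{equation*}
V_gf(k,l)=\sum_{j=0}^{d-1}f_j\overline{g_{j-k}}e^{-2\pi\ii jl/d}\qquad(k,l\in\Z_d),
\end{equation*}
and STFT phase retrieval is the task of finding $f$, up to a unimodular constant, from $|V_gf|$. Which signals can be found depends on the support of the ambiguity function $V_gg$. Full support is enough for all signals \cite{BF}. A short window, however, has its ambiguity support in a strip $\{-m,\dots,m\}\times\Z_d$, and it loses the relative phase of two parts of a signal that are separated on both sides by $m$ zeros \cite{AW,PRinj}.

Bartusel \cite{Bar} observed that the uncertainty principle can repair this defect. He says that two windows do \emph{strong} phase retrieval if each signal can be recovered from one of the two spectrograms alone. If $\supp(V_gg)$ is the strip above, he proves that $(g,\hat g)$ is such a pair for $m>\frac{d-1}{3}$. For prime $d$, he obtains the sharp condition $m>\frac{d-1}{4}$, and he conjectures that the bound for general $d$ can be improved \cite[Remarks 2.7]{Bar}. We know of no later progress on this problem. Recent work on several windows \cite{AY,CLSZ,SZ} and on holes in the ambiguity support \cite{DJLT} deals with signals on $\R$ or $\R^n$, and with recovery from all measurements together.

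We will show that the exact condition is $m>\frac d4$ for all $d$. At this value, the areas of the two strips add up to roughly the area of the time-frequency plane. Our main result says that the same rule governs any number of strips in any fixed directions, up to an error of lower order. In particular, $N$ chirped copies of one short window reach the half-width $\frac d{2N}+O(N^2)$, and no $N$ strips can do with less than $\frac d{2N}-\frac12$.\\

This requires an uncertainty principle for more than two bases. The inequalities of Donoho and Stark \cite{DS} and of Tao \cite{Tao} involve two bases, and the latter needs $d$ to be prime. Applied to all pairs among $N$ bases, Tao's inequality still allows $\frac{N(d-1)}2$ zeros in total, which gives nothing beyond $m\approx\frac d4$. In prime dimensions, the total support with respect to all $d+1$ standard mutually unbiased bases was studied by Fiorentino and Weigert \cite{FW}, and its minimum was determined by Li \cite{Li}. These results count zeros regardless of their position. We prove that a fixed number of \emph{runs} of zeros, spread over fixed chirp directions, can only contain $d+O(1)$ zeros altogether. This matches the count of linear equations and does not depend on the factorisation of $d$.

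Two known ideas enter the proof. One is to produce independent vectors by shifting supports, as in the bound of van Lint and Wilson for cyclic codes \cite{vLW}; Feng, Hollmann and Xiang \cite{FHX} used this to sharpen the Donoho--Stark inequality. The case of two bases is close in spirit to their work. The other is Macaulay's method of computing dimensions by counting leading terms (see \cite{CLO}). We use it to imitate the classical formula for the genus of a curve with a given Newton polygon \cite{Kho}. No algebraic geometry is needed to follow the argument.

\subsection{Structure of the paper}

In Section \ref{sec:up}, we attach a basis of $\C^d$ to each direction in $\Z^2$ and prove the uncertainty principle for gaps (Theorem \ref{thm:gap}).

Section \ref{sec:pr} treats windows whose ambiguity supports are strips. We obtain a sufficient condition for strong phase retrieval from the uncertainty principle, and an almost matching necessary condition from a fixed point argument (Theorem \ref{thm:main}). We then specialise to explicit chirped windows (Corollary \ref{cor:chirp}) and find the exact threshold for the pair $(g,\hat g)$ (Theorem \ref{thm:two}). For three chirped windows and $d\equiv12\pmod{24}$, the sufficient condition turns out to be necessary as well (Example \ref{ex:three}).

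\subsection{Notation}

Throughout, $d\geq2$ and $\omega:=e^{2\pi\ii/d}$. Indices of signals are read in $\Z_d=\Z/d\Z$, and $\{p,\dots,q\}$ is empty if $q<p$. We use
\begin{equation*}
(T_kf)_j=f_{j-k},\qquad(M_lf)_j=\omega^{jl}f_j,\qquad\hat f_l=\sum_{j=0}^{d-1}f_j\omega^{-jl}.
\end{equation*}
We write $A\doteq B$ if $A=\gamma B$ for some $\gamma$ in the unit circle $\T$.

For $z=(k,l)$ and $z'=(k',l')$ in $\Z^2$, we put $\pi(z):=M_lT_k$ and $[z,z']:=lk'-kl'$. Then $V_gf(z)=\langle f,\pi(z)g\rangle$ and
\begin{equation}\label{eq:comm}
\pi(z)\pi(z')=\omega^{[z,z']}\pi(z')\pi(z)\doteq\pi(z+z').
\end{equation}
A \emph{direction} is a vector $v\in\Z^2$ with coprime entries. Two directions $v,v'$ are \emph{non-parallel} if $[v,v']\neq0$ in $\Z$.

Finally, $\chi\in\C^d$ is the chirp $\chi_j:=e^{\pi\ii j(j+d)/d}$. It is even and $d$-periodic. Regarded as a multiplication operator, it satisfies
\begin{equation}\label{eq:chirp}
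\chi^{s}\pi(k,l)\chi^{-s}\doteq\pi(k,l+sk)\qquad(s,k,l\in\Z).
\end{equation}

\section{An uncertainty principle for gaps}\label{sec:up}

We start with the standard fact that every direction can be made vertical by a unitary change of coordinates.

\begin{lemma}\label{lm:R}
Let $v$ be a direction and let $u\in\Z^2$ satisfy $[v,u]=1$. Then, there is a unitary operator $R_v$ on $\C^d$ such that
\begin{equation*}
R_v\pi(z)R_v^{-1}\doteq M_{[z,u]}T_{[v,z]}\qquad(z\in\Z^2).
\end{equation*}
\end{lemma}

\begin{proof}
Since $\pi(u)^d$ is a multiple of the identity, there is $U\doteq\pi(u)$ with $U^d=I$. Let $b_0$ be a unit eigenvector of $\pi(v)$ with eigenvalue $\lambda$, and put $b_j:=U^jb_0$ for $j\in\Z_d$. By \eqref{eq:comm}, we have $\pi(v)b_j=\lambda\omega^jb_j$, so the $b_j$ form an orthonormal basis. Let $(R_vf)_j:=\langle f,b_j\rangle$. Then $R_v\pi(v)R_v^{-1}=\lambda M_1$ and $R_vUR_v^{-1}=T_1$. The claim follows from $z=[z,u]v+[v,z]u$.
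\end{proof}

Thus $R_vf$ lists the coefficients of $f$ in the eigenbasis of $\pi(v)$, in the cyclic order of the eigenvalues. Its support is independent of all choices up to translation. Up to translation and reflection, this support equals $\supp(f)$ for $v=(0,1)$. By \eqref{eq:chirp}, it equals the support of the Fourier transform of $\chi^{-s}f$ for $v=(1,s)$.

\begin{definition}
Let $0\neq h\in\C^d$. Every $q\in\supp(h)$ is the starting point of one \emph{gap} of $h$. The \emph{length} of this gap is the least $a\geq1$ with $q+a\in\supp(h)$.
\end{definition}

A gap of length $a$ contains $a-1$ zeros. There are $|\supp(h)|$ gaps, and their lengths add up to $d$.

\begin{theorem}\label{thm:gap}
Let $0\neq f\in\C^d$ and let $v_1,\dots,v_N$ be pairwise non-parallel directions. For each $i$, choose $r_i\geq1$ distinct gaps of $R_{v_i}f$, and let $A_i$ be the sum of their lengths. Then,
\begin{equation}\label{eq:gap}
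\sum_{i=1}^NA_i\leq d+\sum_{i<i'}r_ir_{i'}\left|[v_i,v_{i'}]\right|.
\end{equation}
\end{theorem}

\begin{remarks}\mbox{}
\begin{enumerate}[label=\arabic*)]
\item For $N=2$, the theorem says that $r$ gaps of $f$ and $s$ gaps of $\hat f$ have total length at most $d+rs$. Choosing all gaps of $f$ and of $\hat f$ gives the Donoho--Stark inequality $|\supp(f)|\,|\supp(\hat f)|\geq d$. Choosing one gap of $f$, of length $a$, and all gaps of $\hat f$ gives the BCH bound $|\supp(\hat f)|\geq a$.
\item For $N=2$, equality holds for Dirac combs. Example \ref{ex:three} gives cases of equality with $N=3$.
\end{enumerate}
\end{remarks}

The last sum in \eqref{eq:gap} is the area of the Minkowski sum of segments
\begin{equation*}
Z:=\sum_{i=1}^N\{tv_i\,|\,0\leq t\leq r_i\}\subseteq\R^2,
\end{equation*}
and the proof goes through this interpretation. We first collect what we need about polygons.

A \emph{lattice polygon} is the convex hull of a finite subset of $\Z^2$, assumed to have nonempty interior. A linear form $\ell$ on $\R^2$ is \emph{primitive} if $\ell(\Z^2)=\Z$. If $K$ is a lattice polygon or $K=Z$, we put $\sigma_K(\ell):=\max_K\ell$. We let $e_K(\ell)+1$ be the number of lattice points on the face of $K$ where this maximum is attained. Both $\sigma_K$ and $e_K$ are additive under Minkowski sums. We set
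\begin{equation*}
w_i(K):=\max_K\,[v_i,\cdot]-\min_K\,[v_i,\cdot],\qquad W(K):=\sum_{i=1}^Nr_iw_i(K).
\end{equation*}
Note that $e_Z(\pm[v_i,\cdot])=r_i$, that $e_Z$ vanishes at all other primitive forms, and that $W(Z)=2\area(Z)$. The formula for mixed areas (see \cite[Section 5.1]{Sch}) reads
\begin{equation}\label{eq:mixed}
\area(K+Z)-\area(K)-\area(Z)=\sum_\ell e_K(\ell)\sigma_Z(\ell)=\sum_\ell e_Z(\ell)\sigma_K(\ell)=W(K),
\end{equation}
where $\ell$ runs over the primitive forms. Together with Pick's formula $|K\cap\Z^2|=\area(K)+\frac12\sum_\ell e_K(\ell)+1$, it yields
\begin{equation}\label{eq:pick}
\left|(K+Z)\cap\Z^2\right|-\left|K\cap\Z^2\right|=W(K+Z)-\area(Z)+\sum_{i=1}^Nr_i
\end{equation}
for every lattice polygon $K$.

Let $\mathcal U$ be the finite set consisting of the forms $\pm[v_i,\cdot]$, the two coordinate forms and their negatives. We call a lattice polygon $K$ \emph{admissible} if $e_K(\ell)>0$ holds exactly for $\ell\in\mathcal U$. In this case, $K$ is defined by the inequalities $\ell\leq\sigma_K(\ell)$ with $\ell\in\mathcal U$. Any family $(e_\ell)_{\ell\in\mathcal U}$ of positive integers with $\sum e_\ell\ell=0$ is of the form $(e_K(\ell))_{\ell\in\mathcal U}$ for an admissible $K$, which is obtained by joining the corresponding edge vectors in angular order.

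The next lemma concerns a dimension that grows linearly with the size of a polygon. It shows that the linear term forces a lower bound for the constant term.

\begin{lemma}\label{lm:poly}
Let $(x_z)_{z\in\Z^2}$ be a family in a complex vector space. Let $\mathcal S$ be the collection of the supports of all finitely supported $c:\Z^2\to\C$ with $c\neq0$ and $\sum_zc(z)x_z=0$. For a lattice polygon $\Delta$, put
\begin{equation*}
H(\Delta):=\dim\operatorname{span}\{x_z\,|\,z\in\Delta\cap\Z^2\}.
\end{equation*}
Assume that
\begin{enumerate}[label=(\roman*)]
\item $\mathcal S$ is invariant under translations by $\Z^2$,
\item for every lattice polygon $K$, we have $H(tK)=tW(K)+O(1)$ as $t\to\infty$ in $\N$.
\end{enumerate}
Then, every admissible $K$ satisfies
\begin{equation*}
H(K+Z)\geq W(K+Z)-\area(Z)+\sum_{i=1}^Nr_i.
\end{equation*}
\end{lemma}

\begin{proof}
By (ii), $\mathcal S$ is not empty. Order $\Z^2$ lexicographically and let $\lead(S)$ be the largest element of $S\in\mathcal S$. The set
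\begin{equation*}
L(\Delta):=\{\lead(S)\,|\,S\in\mathcal S,\ S\subseteq\Delta\}
\end{equation*}
consists of those $z\in\Delta\cap\Z^2$ for which $x_z$ is a combination of vectors $x_y$ with $y\in\Delta\cap\Z^2$ and $y<z$. Hence,
\begin{equation}\label{eq:H}
H(\Delta)=\left|\Delta\cap\Z^2\right|-|L(\Delta)|.
\end{equation}
For $\ell\in\mathcal U$, we define
\begin{equation*}
c_\ell:=\min_{S\in\mathcal S}\left(\max_S\ell-\ell(\lead(S))\right)\in\N_0
\end{equation*}
and fix a set $S_\ell$ attaining the minimum. By this definition,
\begin{equation}\label{eq:L}
L(\Delta)\subseteq\{z\in\Z^2\,|\,\ell(z)\leq\sigma_\Delta(\ell)-c_\ell\text{ for all }\ell\in\mathcal U\}.
\end{equation}

Our first aim is to show that every admissible $K$ satisfies
\begin{equation}\label{eq:lin}
H(tK)=t\sum_{\ell\in\mathcal U}c_\ell e_K(\ell)+O(1).
\end{equation}
Choose $C$ such that $\max_{S_\ell}\ell'-\ell'(\lead(S_\ell))\leq C$ for all $\ell,\ell'\in\mathcal U$. For $z\in tK\cap\Z^2$, we call $\beta_\ell(z):=t\sigma_K(\ell)-\ell(z)\in\N_0$ the $\ell$-depth of $z$. Only $O(1)$ points have two depths below $C$: for non-proportional forms, such points lie in a parallelogram of fixed size, and for opposite forms there are none once $t$ is large.

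For any other point $z$, there is $\ell\in\mathcal U$ with $\beta_{\ell'}(z)\geq C$ for all $\ell'\neq\ell$. If $\beta_\ell(z)\geq c_\ell$, the translate of $S_\ell$ with largest element $z$ lies in $tK$, so that $z\in L(tK)$ by (i). If $\beta_\ell(z)<c_\ell$, then $z\notin L(tK)$ by \eqref{eq:L}. Up to $O(1)$ points, the lattice points of $tK$ outside $L(tK)$ are thus the ones on the lines $\beta_\ell=n$ with $\ell\in\mathcal U$ and $0\leq n<c_\ell$. Each such line contains $te_K(\ell)+O(1)$ lattice points of $tK$. In view of \eqref{eq:H}, this proves \eqref{eq:lin}.

Comparing \eqref{eq:lin} with (ii) and \eqref{eq:mixed}, we find
\begin{equation}\label{eq:orth}
\sum_{\ell\in\mathcal U}\left(c_\ell-\sigma_Z(\ell)\right)e_\ell=0
\end{equation}
for all positive integers $e_\ell$ with $\sum e_\ell\ell=0$. Since $\mathcal U=-\mathcal U$, the constant family $e_\ell=1$ solves the latter equation. Every integer solution is therefore a difference of two positive ones, and \eqref{eq:orth} extends to all real solutions. By linear algebra, there is $z_0\in\R^2$ with
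\begin{equation*}
c_\ell-\sigma_Z(\ell)=\ell(z_0)\qquad(\ell\in\mathcal U).
\end{equation*}
As $\mathcal U$ contains the coordinate forms, we even have $z_0\in\Z^2$.

Now let $K$ be admissible and $\Delta=K+Z$. Then $\sigma_\Delta(\ell)-c_\ell=\sigma_K(\ell)-\ell(z_0)$, so \eqref{eq:L} gives $L(\Delta)\subseteq(K\cap\Z^2)-z_0$. The claim follows from \eqref{eq:H} and \eqref{eq:pick}.
\end{proof}

To apply the lemma, we cut each $R_{v_i}f$ at the chosen gaps and place the pieces on separate copies of $\Z$. Long gaps mean short pieces, and these leave little room for time-frequency shifts to be independent.

\begin{proof}[Proof of Theorem \ref{thm:gap}]
\emph{Step 1: Passing from $\Z_d$ to $\Z$.} Let $\mathcal L$ be the space of finitely supported sequences on $\Z$. The operators $T_k$ and $M_l$ act on $\mathcal L$ by the same formulas as on $\C^d$, and they are intertwined by the periodisation $P:\mathcal L\to\C^d$, $(Ph)_j=\sum_{n\in\Z}h_{j+nd}$. By Lemma \ref{lm:R}, we can write
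\begin{equation*}
R_{v_i}\pi(z)R_{v_i}^{-1}=\gamma_i(z)M_{[z,u_i]}T_{[v_i,z]},\qquad\gamma_i(z)\in\T.
\end{equation*}
Let $\pi_i(z)$ be the operator on $\mathcal L$ given by the right-hand side. The surjection $J_i:=R_{v_i}^{-1}P$ satisfies $J_i\pi_i(z)=\pi(z)J_i$. Clearly, $\pi_i(y)\pi_i(z)\doteq\pi_i(y+z)$, and applying $J_i$ shows that the constant in this relation is the same as for $\pi$. In particular, it does not depend on $i$.

Consider the space $X:=\bigoplus_{i=1}^N\mathcal L^{r_i}$. We refer to $\mathcal L^{r_i}$ as the $i$-th block and write $x=(x_{i\nu})$ with $1\leq\nu\leq r_i$. Let $\Pi(z)$ act as $\pi_i(z)$ on each component of the $i$-th block. Then,
\begin{equation}\label{eq:Pi}
\Pi(y)\Pi(z)\doteq\Pi(y+z)\qquad(y,z\in\Z^2).
\end{equation}

For fixed $i$, represent the starting points of the chosen gaps by integers $q_{i1}<\dots<q_{ir_i}<q_{i1}+d$, and let $a_{i1},\dots,a_{ir_i}$ be their lengths. Put $q_{i0}:=q_{ir_i}-d$ and $a_{i0}:=a_{ir_i}$, as well as $p_{i\nu}:=q_{i,\nu-1}+a_{i,\nu-1}\leq q_{i\nu}$. Let $F_{i\nu}\in\mathcal L$ agree with the periodic sequence $R_{v_i}f$ on $\{p_{i\nu},\dots,q_{i\nu}\}$ and vanish elsewhere. This defines $F\in X$, and we have
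\begin{equation}\label{eq:pieces}
\sum_\nu J_iF_{i\nu}=f,\qquad\sum_\nu(q_{i\nu}-p_{i\nu}+1)=d-A_i+r_i.
\end{equation}
Moreover, the entry of $F_{i\nu}$ at $q_{i\nu}$ is nonzero. We will apply Lemma \ref{lm:poly} to $x_z:=\Pi(z)F$. Assumption (i) follows from \eqref{eq:Pi}, because the operators $\Pi(y)$ are invertible.\\

\emph{Step 2: An upper bound for $H$.} Let $\Delta$ be a lattice polygon with $w_i(\Delta)\geq d$ for all $i$. Let $X_\Delta$ be the space of all $x\in X$ such that each $x_{i\nu}$ is supported in
\begin{equation*}
\left\{p_{i\nu}+\min_\Delta\,[v_i,\cdot],\ \dots,\ q_{i\nu}+\max_\Delta\,[v_i,\cdot]\right\}.
\end{equation*}
By \eqref{eq:pieces}, we have $\dim X_\Delta=W(\Delta)+\sum_i(d-A_i+r_i)$. Since the above intervals have at least $d$ elements, the map
\begin{equation*}
Q:X_\Delta\to(\C^d)^N,\qquad Qx:=\Big(\sum_\nu J_ix_{i\nu}\Big)_{i=1}^N
\end{equation*}
is onto. For $z\in\Delta\cap\Z^2$, the vector $x_z$ lies in $X_\Delta$ and satisfies $Qx_z=(\pi(z)f,\dots,\pi(z)f)$. All these vectors thus belong to the preimage of the diagonal, which has codimension $(N-1)d$. We obtain
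\begin{equation}\label{eq:upper}
H(\Delta)\leq W(\Delta)+d-\sum_{i=1}^NA_i+\sum_{i=1}^Nr_i.
\end{equation}

\emph{Step 3: A lower bound for the growth of $H$.} On the $i$-th block, $\Pi(v_i)$ acts as $\lambda_iM_1$, where $\lambda_i:=\gamma_i(v_i)$. We define
\begin{equation*}
Y^{i\nu}:=\prod_{i'\neq i}\left(\Pi(v_{i'})^d-\lambda_{i'}^d\right)\prod_{\mu\neq\nu}\left(\Pi(v_i)-\lambda_i\omega^{q_{i\mu}}\right)F\in X,
\end{equation*}
where $\mu$ runs through $\{1,\dots,r_i\}\setminus\{\nu\}$. The factor with index $i'$ annihilates the $i'$-th block, so $Y^{i\nu}$ lies in the $i$-th block.

On this block, the product over $\mu$ is a multiplication operator. Since the $q_{i\mu}$ are distinct modulo $d$, it vanishes at $q_{i\mu}$ for $\mu\neq\nu$, but not at $q_{i\nu}$. The factor with index $i'$ acts as $\gamma T_\tau-\lambda_{i'}^d$ with $\gamma\in\T$ and $\tau=d[v_i,v_{i'}]\neq0$. If a sequence vanishes to the right of $q$, its image under this operator vanishes to the right of $q+\max(\tau,0)$, and the entry there is a unimodular multiple of the original entry at $q$. Consequently, there is an integer $s_i$ such that, for all $\mu$ and $\nu$,
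\begin{equation}\label{eq:tri}
\begin{gathered}
(Y^{i\nu})_{i\mu}\text{ vanishes to the right of }q_{i\mu}+s_i,\\
\text{and it is nonzero at }q_{i\mu}+s_i\text{ if and only if }\mu=\nu.
\end{gathered}
\end{equation}

For each $i$, let $G_i\subseteq\Z^2$ be a finite set on which $[v_i,\cdot]$ is injective. We claim that the vectors
\begin{equation}\label{eq:indep}
\Pi(z)Y^{i\nu}\qquad(1\leq i\leq N,\ 1\leq\nu\leq r_i,\ z\in G_i)
\end{equation}
are linearly independent. It suffices to consider one block. Among the terms of a nontrivial combination that have a nonzero coefficient, pick one, with indices $(z,\nu)$, for which $[v_i,z]$ is maximal. By \eqref{eq:tri}, it is the only term whose component $(i,\nu)$ is nonzero at $q_{i\nu}+s_i+[v_i,z]$. This proves the claim.

By \eqref{eq:Pi}, there is a constant $C$ such that every $\Pi(z)Y^{i\nu}$ is a combination of vectors $x_y$ with $|y-z|\leq C$. Let $K$ be a lattice polygon and let $B$ be the closed disc of radius $C+\max_i|v_i|$ around the origin. Choose $t_0\in\N$ and $y_0\in\R^2$ with $y_0+B\subseteq t_0K$. For $t>t_0$, the set $K':=y_0+(t-t_0)K$ satisfies $K'+B\subseteq tK$ by convexity. It meets at least $(t-t_0)w_i(K)$ of the lines $[v_i,\cdot]=n$ with $n\in\Z$. On each of these lines, we pick a lattice point within distance $|v_i|$ of $K'$, and we let $G_i$ consist of these points. The vectors \eqref{eq:indep} then lie in the span of the $x_y$ with $y\in tK$, whence
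\begin{equation*}
H(tK)\geq(t-t_0)W(K).
\end{equation*}
Together with \eqref{eq:upper}, this verifies assumption (ii) of Lemma \ref{lm:poly}.\\

\emph{Step 4: Conclusion.} Let $K$ be an admissible polygon with $w_i(K)\geq d$ for all $i$. Lemma \ref{lm:poly} and \eqref{eq:upper}, applied to $\Delta=K+Z$, give $-\area(Z)\leq d-\sum_iA_i$. This is \eqref{eq:gap}.
\end{proof}

\section{Strong multi-window STFT phase retrieval}\label{sec:pr}

We now turn to phase retrieval. The following definition extends \cite[Definition 2.3]{Bar} to any number of windows.

\begin{definition}\mbox{}
\begin{enumerate}[label=\alph*)]
\item A signal $f\in\C^d$ is \emph{phase retrievable} w.r.t.\ $g\in\C^d$ if every $\tilde f\in\C^d$ with $|V_g\tilde f|=|V_gf|$ lies in $\T f$.
\item The windows $g_1,\dots,g_N$ \emph{do strong phase retrieval} if for each $f\in\C^d$ there is an $i$ such that $f$ is phase retrievable w.r.t.\ $g_i$.
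\item For a direction $v$ and $m\in\N_0$, the \emph{strip} of half-width $m$ along $v$ is
\begin{equation*}
S(v,m):=\left\{z\in\Z_d^2\,\middle|\,[v,z]\in\{-m,\dots,m\}\bmod d\right\}.
\end{equation*}
\end{enumerate}
\end{definition}

If $2m+1\leq d$, the strip has $(2m+1)d$ elements. For the vertical strip $S((0,1),m)=\{-m,\dots,m\}\times\Z_d$, the next lemma is known \cite[Theorem 2.4]{Bar}, going back to \cite{AW,PRinj}. We recall the short argument.

\begin{lemma}\label{lm:strip}
Let $v$ be a direction, $m\in\N_0$ and $f,g\in\C^d$.
\begin{enumerate}[label=\alph*)]
\item\label{it:sup} If $\supp(V_gg)\supseteq S(v,m)$ and $f$ is not phase retrievable w.r.t.\ $g$, then $f\neq0$ and $R_vf$ has two gaps of length greater than $m$.
\item\label{it:sub} If $\supp(V_gg)\subseteq S(v,m)$, $f\neq0$ and $R_vf$ has two gaps of length greater than $m$, then $f$ is not phase retrievable w.r.t.\ $g$.
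\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lm:R}, we have $V_{R_vg}R_vf([v,z],[z,u])\doteq V_gf(z)$, and $z\mapsto([v,z],[z,u])$ permutes $\Z_d^2$. We may therefore assume that $v=(0,1)$ and $R_v=I$.

It is well known that $|V_gf|=|V_g\tilde f|$ holds if and only if $V_ff$ and $V_{\tilde f}\tilde f$ agree on $\supp(V_gg)$, see \cite[Lemma 2.1.3]{PRinj}. By Fourier inversion, they agree on the vertical strip if and only if $f_j\overline{f_{j-k}}=\tilde f_j\overline{\tilde f_{j-k}}$ for all $j$ and all $|k|\leq m$. This means that $|\tilde f|=|f|$ and that $\tilde f/f$ takes the same value at any two points of $\supp(f)$ at cyclic distance at most $m$. If at most one gap is longer than $m$, this quotient is constant. If two gaps are longer than $m$, they divide $\supp(f)$ into two nonempty parts, and we may change the sign of $f$ on one of them.
\end{proof}

We can now state the main result.

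\begin{theorem}\label{thm:main}
Let $v_1,\dots,v_N$ be pairwise non-parallel directions and put $D:=\sum_{i<i'}|[v_i,v_{i'}]|$. Let $m_1,\dots,m_N\in\N_0$ and $g_1,\dots,g_N\in\C^d$.
\begin{enumerate}[label=\alph*)]
\item\label{it:suff} If $\supp(V_{g_i}g_i)\supseteq S(v_i,m_i)$ for all $i$ and
\begin{equation*}
\sum_{i=1}^N(2m_i+1)>d+4D-N,
\end{equation*}
then $g_1,\dots,g_N$ do strong phase retrieval.
\item\label{it:nec} If $\supp(V_{g_i}g_i)\subseteq S(v_i,m_i)$ for all $i$ and
\begin{equation*}
\sum_{i=1}^N(2m_i+1)<d,
\end{equation*}
then $g_1,\dots,g_N$ do not do strong phase retrieval.
\end{enumerate}
\end{theorem}

In \ref{it:nec}, counting equations yields a signal with two prescribed runs of zeros in each direction. This is not yet enough, since the equations might force the signal to vanish between two runs, which would then merge into a single gap. We avoid this by sliding the runs and using the Poincar\'e--Miranda theorem \cite{Kul}. It states that a continuous map $\Phi$ from a box $\prod_i[\alpha_i,\beta_i]$ to $\R^N$ has a zero if, for all $i$, we have $\Phi_i\leq0$ on the face $t_i=\alpha_i$ and $\Phi_i\geq0$ on the face $t_i=\beta_i$.

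\begin{proof}\mbox{}
\begin{enumerate}[label=\alph*)]
\item Suppose that $f$ is phase retrievable w.r.t.\ none of the windows. By Lemma \ref{lm:strip} \ref{it:sup}, each $R_{v_i}f$ has two gaps of length at least $m_i+1$. Theorem \ref{thm:gap} with $r_i=2$ gives $\sum_i(2m_i+2)\leq d+4D$, contrary to the assumption.

\item For an integer point $t$ of the box $\prod_i[m_i,d-m_i]$, let $E(t)$ be the space of all $f\in\C^d$ such that, for every $i$, the vector $R_{v_i}f$ vanishes on
\begin{equation*}
\{0,\dots,m_i-1\}\cup\{t_i,\dots,t_i+m_i-1\}.
\end{equation*}
We have $E(t)\neq\{0\}$ because $\sum2m_i<d$. The remaining indices form the two arcs
\begin{equation*}
I_i^-(t):=\{m_i,\dots,t_i-1\},\qquad I_i^+(t):=\{t_i+m_i,\dots,d-1\}.
\end{equation*}
We put $\phi_i(t):=-1$ if $R_{v_i}f$ vanishes on $I_i^-(t)$ for all $f\in E(t)$, and $\phi_i(t):=1$ if the same is true for $I_i^+(t)$. These cases exclude each other since $E(t)\neq\{0\}$. If neither occurs, we put $\phi_i(t):=0$. An empty arc gives $\phi_i(t)=-1$ for $t_i=m_i$ and $\phi_i(t)=1$ for $t_i=d-m_i$.

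We claim that no $\phi_i$ takes both values $\pm1$ on the vertices of a unit cube $\prod_i[\tau_i,\tau_i+1]$ of the integer grid in the box. Indeed, as $\sum(2m_i+1)<d$, there is $f\neq0$ such that every $R_{v_i}f$ vanishes on $\{0,\dots,m_i-1\}\cup\{\tau_i,\dots,\tau_i+m_i\}$. This $f$ lies in $E(t)$ for all vertices $t$ of the cube. If $\phi_i=-1$ at some vertex, $R_{v_i}f$ also vanishes on $\{m_i,\dots,\tau_i-1\}$. If $\phi_i=1$ at some vertex, it also vanishes on $\{\tau_i+m_i+1,\dots,d-1\}$. Both together would give $f=0$.

Extend $\phi=(\phi_1,\dots,\phi_N)$ to the box by multi-affine interpolation on each unit cube. By the Poincar\'e--Miranda theorem, the extension has a zero. Its value at this point is a convex combination of the values of $\phi$ at the vertices of one cube. Let $t$ be a vertex with positive weight. Since no $\phi_i$ changes sign on the cube, it follows that $\phi(t)=0$.

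For this $t$, each of the $2N$ conditions that $R_{v_i}f$ vanishes on $I_i^\pm(t)$ defines a proper subspace of $E(t)$. Choose $f\in E(t)$ outside their union. Then $\supp(R_{v_i}f)$ meets both arcs, and the gaps starting at its last point in either arc have length greater than $m_i$. By Lemma \ref{lm:strip} \ref{it:sub}, $f$ is not phase retrievable w.r.t.\ any $g_i$.\qedhere
\end{enumerate}
\end{proof}

Multiplying by $d$, we see that for fixed directions, the critical total cardinality of the strips is $d^2+O(d)$. Taking $g_1=\dots=g_N$ in \ref{it:suff} also gives a condition for a single window, in the manner of \cite[Corollary 3.2]{Bar}. For $N=2$, it extends the proportion $\frac34$, obtained there for prime $d$, to all dimensions.\\

Windows with the required supports are easy to write down. As in \cite[Example 2.9]{Bar}, let $2m+1\leq d$, put $g_j:=2^j$ for $0\leq j\leq m$, and let all other entries be zero. For $0\leq k\leq m$, the last term of $V_gg(k,l)=\sum_{j=k}^m2^{2j-k}\omega^{-jl}$ outweighs all others together. Hence, $\supp(V_gg)=\{-m,\dots,m\}\times\Z_d$. The other directions are reached by a Fourier transform and chirps.

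\begin{corollary}\label{cor:chirp}
Let $N\geq2$ and $m\in\N_0$, and let $g\in\C^d$ satisfy $\supp(V_gg)=\{-m,\dots,m\}\times\Z_d$. Then, the $N$ windows
\begin{equation*}
g,\quad\hat g,\quad\chi\hat g,\quad\dots,\quad\chi^{N-2}\hat g
\end{equation*}
do strong phase retrieval if $m\geq\frac d{2N}+\frac{N^2}3-1$, and they fail to do so if $m<\frac d{2N}-\frac12$. In particular, the least sufficient $m$ is $(1+o(1))\frac d{2N}$ as $d\to\infty$, provided that $N=o(d^{1/3})$.
\end{corollary}

\begin{proof}
By \eqref{eq:chirp} and the identity $|V_{\hat g}\hat g(k,l)|=d\,|V_gg(-l,k)|$, the ambiguity support of $\chi^s\hat g$ is $S((1,s),m)$. For the directions $(0,1),(1,0),\dots,(1,N-2)$, we have $D=N-1+\binom N3$, and therefore
\begin{equation*}
\frac{2D}N=\frac{N^2}3-\left(N+\frac2N-\frac83\right)<\frac{N^2}3.
\end{equation*}
The condition in Theorem \ref{thm:main} \ref{it:suff} reads $m>\frac d{2N}+\frac{2D}N-1$, and the one in \ref{it:nec} reads $m<\frac d{2N}-\frac12$.
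\end{proof}

For instance, about $d^{1/3}$ windows, all derived from one window with $O(d^{2/3})$ nonzero entries, do strong phase retrieval in every sufficiently large dimension.

For the pair $(g,\hat g)$, we can close the small interval left by Theorem \ref{thm:main}. This proves the conjecture in \cite{Bar} in a sharp form.

\begin{theorem}\label{thm:two}
Let $m_1,m_2\geq1$ and let $g_1,g_2\in\C^d$ satisfy
\begin{equation*}
\supp(V_{g_1}g_1)=\{-m_1,\dots,m_1\}\times\Z_d,\qquad\supp(V_{g_2}g_2)=\Z_d\times\{-m_2,\dots,m_2\}.
\end{equation*}
Then, $g_1,g_2$ do strong phase retrieval if and only if $m_1+m_2>\frac d2$. In particular, if $m\in\N_0$ and $\supp(V_gg)=\{-m,\dots,m\}\times\Z_d$, the pair $(g,\hat g)$ does strong phase retrieval if and only if $m>\frac d4$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:main} \ref{it:suff} with $N=2$ and $D=1$.

Let $m_1+m_2\leq\frac d2$. Since Lemma \ref{lm:strip} \ref{it:sub} only requires an inclusion, we may enlarge $m_2$ and assume $m_1+m_2=\lfloor\frac d2\rfloor$. The even signals form a space of dimension $\lfloor\frac d2\rfloor+1$ and have even Fourier transforms. Hence, there is an even $f\neq0$ with
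\begin{equation*}
f_j=0\quad(1\leq|j|\leq m_1),\qquad\hat f_l=0\quad(1\leq|l|\leq m_2).
\end{equation*}
Suppose that $f$ also vanishes at $0$, or on the whole nonempty arc $\{m_1+1,\dots,d-m_1-1\}$. In both cases, $f$ has $2m_1+1$ consecutive zeros. Up to a unimodular factor, $\hat f_l$ is then the value at $\omega^{-l}$ of a nonzero polynomial of degree at most $d-2m_1-2\leq2m_2-1$. This is impossible, because $\hat f$ has $2m_2$ zeros. Thus $f$ has two gaps of length greater than $m_1$. By the same argument, $\hat f$ has two gaps of length greater than $m_2$, and Lemma \ref{lm:strip} \ref{it:sub} applies to both windows.

It remains to treat $m=0$ in the last statement. In this case, take any $f$ for which neither $f$ nor $\hat f$ has a zero entry, and use the same lemma.
\end{proof}

For three windows, the term $4D$ is needed in full in infinitely many dimensions. The construction uses odd signals; a parity symmetry is also present in the extremal vectors of \cite{Li}.

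\begin{example}\label{ex:three}
Let $d=12c$ with $c$ odd, and let $\supp(V_gg)=\{-m,\dots,m\}\times\Z_d$. Then, the windows $g,\hat g,\chi\hat g$ do strong phase retrieval if and only if $m>\frac d6+1$. Moreover, equality occurs in \eqref{eq:gap} for the directions $(0,1),(1,0),(1,1)$ and $r_1=r_2=r_3=2$.
\end{example}

\begin{proof}
Here $D=3$, and the condition in Theorem \ref{thm:main} \ref{it:suff} is $m>\frac d6+1$.

For the converse, let $E$ be the space of signals that are odd, $6c$-periodic and zero at all odd indices. It has dimension $\frac{3c-1}2$ and is invariant under the Fourier transform. Let $f\in E$. For even $j$, we have $\chi_{j+6c}=e^{\pi\ii(j+9c)}\chi_j=-\chi_j$. Thus $\chi^{-1}f$ is odd, vanishes at odd indices and changes sign under $T_{6c}$. Its Fourier transform $h$ is therefore odd, $6c$-periodic and zero at all even indices. Since $3c$ is odd and $h_{-j-3c}=-h_{j+3c}=-h_{j-3c}$, we get $T_{3c}h\in E$.

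We now require the three signals $f$, $\hat f$ and $T_{3c}h$ to vanish at the indices $2,4,\dots,c-1$. These are $\frac{3c-3}2<\dim E$ linear conditions on $f\in E$, so there is a solution $f\neq0$. As elements of $E$, all three signals vanish on $\{-c,\dots,c\}$. Being nonzero and $6c$-periodic, each of them has two gaps of length at least $2c+2$. By Lemma \ref{lm:strip} \ref{it:sub}, strong phase retrieval fails for $m\leq2c+1=\frac d6+1$. The six gaps have total length at least $d+12$, which is the right-hand side of \eqref{eq:gap}.
\end{proof}

Finally, the rule $m\approx\frac d{2N}$ cannot hold without some restriction on $N$.

\begin{example}\label{ex:square}
Let $d=n^2$ and $m<n$. Then, no family of windows whose ambiguity supports lie in strips of half-width $m$ does strong phase retrieval, regardless of the number of windows and of their directions.
\end{example}

\begin{proof}
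Let $f$ be the indicator function of $n\Z_d$, so that $\pi(nz)f=f$ for all $z\in\Z^2$. For any direction $v$, Lemma \ref{lm:R} with $z=nv$ and $z=nu$ shows that $R_vf$ is an eigenvector of both $M_n$ and $T_n$. Its support is thus a coset of $n\Z_d$, and it has $n\geq2$ gaps of length $n>m$. Now apply Lemma \ref{lm:strip} \ref{it:sub}.
\end{proof}

\section{Conclusion and outlook}

For windows whose ambiguity supports are strips in fixed directions, Theorem \ref{thm:main} shows that strong phase retrieval sets in when the strips together are about as large as the time-frequency plane. The arithmetic of $d$ affects the critical sum of the widths by a bounded amount only. For a window and its Fourier transform, the exact condition is $m>\frac d4$ (Theorem \ref{thm:two}).

Our bounds match asymptotically for $N=o(d^{1/3})$ chirped windows, while Example \ref{ex:square} shows that the rule $m\approx\frac d{2N}$ fails in square dimensions once $N$ is much larger than $d^{1/2}$. We do not know what happens in between. A related question is whether the area in \eqref{eq:gap} can be replaced by a smaller quantity for four or more directions.

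The negative results of this paper concern the strong problem. They do not limit what can be recovered from all spectrograms combined, or from a single window whose ambiguity support contains all the strips. The positive results are statements about uniqueness, and the proof of Theorem \ref{thm:gap} gives no stability estimate. A quantitative version for signals that are merely small on the gaps would be of interest.

\begin{thebibliography}{99}

\bibitem{AW} R.~Alaifari and M.~Wellershoff, Stability estimates for phase retrieval from discrete Gabor measurements, \emph{J. Fourier Anal. Appl.} 27 (2021).

\bibitem{AY} R.~Alaifari and Y.~Yang, Multi-window approaches for direct and stable STFT phase retrieval, arXiv preprint (2024).

\bibitem{PRinj} D.~Bartusel, Injectivity conditions for STFT phase retrieval on $\Z$, $\Z_d$ and $\R^d$, \emph{J. Fourier Anal. Appl.} 29 (2023).

\bibitem{Bar} D.~Bartusel, Uncertainty principles as a tool for STFT phase retrieval, arXiv:2605.31507 (2026).

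\bibitem{BF} I.~Bojarovska and A.~Flinth, Phase retrieval from Gabor measurements, \emph{J. Fourier Anal. Appl.} 22 (2016), 542--567.

\bibitem{CLSZ} T.~Chen, H.~Lu, W.~Sun and Y.~Zhao, STFT phase retrieval with two window functions, arXiv:2602.05210 (2026).

\bibitem{CLO} D.~Cox, J.~Little and D.~O'Shea, \emph{Ideals, Varieties, and Algorithms}, 4th ed., Springer, 2015.

\bibitem{DJLT} J.~de Dios Pont, P.~Jaming, L.~Liehr and M.~A.~Taylor, Prescribed holes in the time frequency plane and ptychographic phase retrieval, arXiv:2611.40713 (2026).

\bibitem{DS} D.~L.~Donoho and P.~B.~Stark, Uncertainty principles and signal recovery, \emph{SIAM J. Appl. Math.} 49 (1989), 906--931.

\bibitem{FHX} T.~Feng, H.~D.~L.~Hollmann and Q.~Xiang, The shift bound for abelian codes and generalizations of the Donoho--Stark uncertainty principle, arXiv:1804.00367 (2018).

\bibitem{FW} V.~Fiorentino and S.~Weigert, Uncertainty relations for the support of quantum states, arXiv:2209.09817 (2022).

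\bibitem{Kho} A.~G.~Khovanskii, Newton polyhedra and the genus of complete intersections, \emph{Funct. Anal. Appl.} 12 (1978), 38--46.

\bibitem{Kul} W.~Kulpa, The Poincar\'e--Miranda theorem, \emph{Amer. Math. Monthly} 104 (1997), 545--550.

\bibitem{Li} D.~Li, Sharp total-support uncertainty for the standard complete set of mutually unbiased bases, arXiv:2609.16030 (2026).

\bibitem{vLW} J.~H.~van Lint and R.~M.~Wilson, On the minimum distance of cyclic codes, \emph{IEEE Trans. Inform. Theory} 32 (1986), 23--40.

\bibitem{Sch} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.

\bibitem{SZ} W.~Sun and M.~Zhou, Sampling density for multi-window STFT phase retrieval, arXiv:2611.04877 (2026).

\bibitem{Tao} T.~Tao, An uncertainty principle for cyclic groups of prime order, \emph{Math. Res. Lett.} 12 (2005), 121--127.

\end{thebibliography}

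\end{document}
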